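# Consistency of Sieve Plateau Variance Estimators: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the variance of an asymptotically linear estimator is estimated by summing products of estimated influence functions over neighborhoods chosen from the data. Davies and van der Laan [2014] bound the error of this procedure by a plug-in bias plus $O_P(1/\sqrt n)$, assuming bounded neighborhoods and conditions of sparsity, linkage and bounded entropy. We give a short, self-contained proof of their theorem, with an explicit constant and without their assumption that the estimated parameters converge in norm. The dependence is handled by one differential inequality, with no equicontinuity theorem or decomposition into independent sums. We adopt the usual measurability convention for suprema, and we read sparsity and linkage as conditions on increments in the parameter. Two examples show that the theorem is false if either condition is imposed only at single parameter values.

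## 1 Introduction

To see where the difficulty lies, consider first independent observations. The natural variance estimator is then an average of squared influence functions, evaluated at an estimated nuisance parameter. That parameter depends on the data, so one bounds the deviation of the average from its mean uniformly over the parameter space. For bounded summands this is routine. The moment generating function factors, Hoeffding's lemma bounds each factor, and successively finer nets give uniformity [Hoeffding, 1963, Dudley, 1967].

Our concern is the corresponding result for Sieve Plateau (SP) variance estimators, Theorem 2 of Davies and van der Laan [2014]. Here the summands are dependent, and the moment generating function no longer factors. The original proof splits the error into three terms and controls two of them by the asymptotic equicontinuity theorem of van der Laan [2014, Theorem 3]. That theorem carries nearly all of the probabilistic work.

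One alternative is to restore independence. Following Janson [2004], one colors a dependency graph, checks that each color class is independent, applies Hoeffding's lemma within classes, and recombines the classes by Hölder's inequality. Together with Dudley's argument, this is the shortest proof we know how to assemble from the literature. Lee and Song [2019] extend Janson's inequality to obtain a related maximal inequality under bracketing entropy.

Another alternative is Stein's method. Chatterjee [2007] derives concentration from a differential inequality for the moment generating function, using exchangeable pairs. Ghosh and Goldstein [2011] do so for size-biased couplings, and obtain a Gaussian lower tail when the coupling is monotone. For locally dependent sums, the standard coupling deletes the neighborhood of one summand [Chen and Röllin, 2010, Construction 2A]; see also Raič [2007]. This coupling is in general neither exchangeable nor monotone. In the work closest to our key step, Barbour et al. [2019, Section 4.2] use it to bound every even moment by a binomial expansion, and then choose the order of the moment to get a tail bound.

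We use the same coupling, but subtract a constant so that it becomes monotone. The differential inequality then takes one line, which replaces the coloring, the independence of the classes, Hoeffding's lemma and Hölder's inequality. The remaining devices are classical and are written out in full: Jensen's inequality for a finite maximum, and Dudley's nets (see Boucheron et al. [2013, Sections 2.5 and 13.1]). Both conclusions of the theorem then follow from one identity, with no need for equicontinuity. Maximal inequalities of this type are known, and our contribution is the shorter argument.

Section 2 defines the target and its estimators. Section 3 states the theorem and compares its conditions with the original ones, and section 4 is a discussion. The proof is in Appendix A. Appendix B, which the proof does not use, gives the two examples.

**Notation conventions.** Expectations are under the true distribution $P_0^n$. An expectation indexed by a parameter is computed with that parameter fixed, and any estimate is substituted afterwards.

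## 2 Target Parameter and Sieve Plateau Estimators

Let $D_i(\theta)$, $i=1,\dots,n$, be functions of the data indexed by $\theta\in\Theta$. At the true value $\theta_0$ they are the mean zero influence functions of an estimator. Each vector $\boldsymbol\tau\in T$ of distance thresholds assigns to unit $i$ a neighborhood $\Omega_{i,\boldsymbol\tau}\subset\{1,\dots,n\}$, contained in a largest neighborhood $\Omega_{i,\boldsymbol\tau^u}$. The target is

$$\sigma_{0n}^2=\mathrm{VAR}\Big\{\frac1{\sqrt n}\sum_{i=1}^nD_i(\theta_0)\Big\}.$$

The true thresholds $\boldsymbol\tau_0$ satisfy $\mathbb E D_i(\theta_0)D_j(\theta_0)=0$ for $j\notin\Omega_{i,\boldsymbol\tau_0}$. Let $T_0$ consist of those $\boldsymbol\tau\in T$ with $\Omega_{i,\boldsymbol\tau}\supset\Omega_{i,\boldsymbol\tau_0}$ for every $i$.

Put $\mathcal F=T\times\Theta$ and $A=\{(i,j):j\in\Omega_{i,\boldsymbol\tau^u}\}$. For $a=(i,j)\in A$ and $x=(\boldsymbol\tau,\theta)$, define

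$$f_a(x)=I(j\in\Omega_{i,\boldsymbol\tau})D_i(\theta)D_j(\theta),$$

$$\mu_n(x)=\frac1n\sum_{a\in A}\mathbb Ef_a(x),\qquad Z_n(x)=\frac1n\sum_{a\in A}f_a(x)-\mu_n(x).$$

Given an estimate $\theta_n$, the candidate variance estimators and their population versions are

$$\sigma_n^2(\boldsymbol\tau)=\frac1n\sum_{a\in A}f_a(\boldsymbol\tau,\theta_n),\qquad \sigma_{0n}^2(\boldsymbol\tau)=\mu_n(\boldsymbol\tau,\theta_0).$$

For $\boldsymbol\tau\in T_0$ every nonzero covariance is included, so $\sigma_{0n}^2(\boldsymbol\tau)=\sigma_{0n}^2$. This is the plateau, which an SP procedure tries to reach with a data-dependent choice $\boldsymbol\tau_n$. Plug-in bias is measured by $d_n[x,y]=\mu_n(x)-\mu_n(y)$.

## 3 Supporting Theory

The class $\mathcal F$ carries a norm or semimetric. In either case, $\|x-y\|$ denotes distance and $\|x\|$ denotes distance from the origin. We adjoin the origin as a formal extra point $o$, with $f_a(o)=0$. Let $N(\epsilon)$ be the smallest size of an $\epsilon$-net in $\mathcal F$.

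As in the original theorem, $\mathcal F$ is treated as a fixed space. We make the usual measurability convention that $\sup_{\mathcal F}|Z_n|$ agrees almost surely with the supremum over some countable subset of $\mathcal F$.

**Theorem 1** (Theorem 2 of Davies and van der Laan [2014], with an explicit bound). *Let $K$ and $C$ be positive constants. Assume $\max_i|\Omega_{i,\boldsymbol\tau^u}|<K$, together with the following.*

- *Sparsity: For all $x,y\in\mathcal F\cup\{o\}$ and $a\in A$, there is a set $B$, made up of $a$ and at most $K$ other indices, such that $f_a(x)-f_a(y)$ is independent of $(f_{a'}(x)-f_{a'}(y):a'\in A\setminus B)$.*
- *Linkage: For all $x,y\in\mathcal F\cup\{o\}$, $a\in A$ and even $p>0$,*
$$\big[\mathbb E\{f_a(x)-f_a(y)\}^p\big]^{1/p}\le C\|x-y\|.$$
- *Bounded entropy: $\int_0^\eta\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$ for some $\eta>0$.*

*By the last condition, we may fix $0<R<\infty$ with $\|x\|\le R$ on $\mathcal F$, and $J=\int_0^R\sqrt{\log\{2N(\epsilon)\}}\,d\epsilon$ is finite. Then*

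$$\mathbb E\sup_{x\in\mathcal F}|Z_n(x)|\le\frac{16\,C(K+1)J}{\sqrt n}.\tag{1}$$

*If $(\boldsymbol\tau_n,\theta_n)\in\mathcal F$ and $\boldsymbol\tau_n^0\in T_0$ with probability tending to 1, then*

$$\sigma_n^2(\boldsymbol\tau_n)-\sigma_{0n}^2=d_n[(\boldsymbol\tau_n,\theta_n),(\boldsymbol\tau_n^0,\theta_0)]+O_P(1/\sqrt n).\tag{2}$$

*If $\theta_n\in\Theta$ with probability tending to 1, then, with $r(n)=\sup_{\boldsymbol\tau\in T}|d_n[(\boldsymbol\tau,\theta_n),(\boldsymbol\tau,\theta_0)]|$,*

$$\sup_{\boldsymbol\tau\in T}|\sigma_n^2(\boldsymbol\tau)-\sigma_{0n}^2(\boldsymbol\tau)|\le r(n)+O_P(1/\sqrt n).\tag{3}$$

*In particular, the left side of (2) or (3) tends to zero in probability whenever its bias term does.*

Statements (2) and (3) are the main result and the side-result of the original theorem. That theorem also assumes $\|(\boldsymbol\tau_n,\theta_n)-(\boldsymbol\tau_n^0,\theta_0)\|\to0$ in probability, and a similar condition for the side-result. We need neither. We have corrected two slips of notation: the original definition of $d_n$ has $\theta_n$ in place of $\theta$, and that of $r(n)$ omits the absolute value.

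The reading of sparsity and linkage requires comment. Davies and van der Laan display these conditions for $f_a(x)$ alone, which is the case $y=o$. Their accompanying text explains that linkage is meant to transfer the entropy of $\mathcal F$ to the summands, and that independence from the collection of non-neighbors is meant to hold uniformly in the parameter. The increment conditions above make this precise. Our sparsity condition holds, for instance, when each process $f_a(\cdot)$ is independent of the collection of processes outside its neighborhood. It also allows the neighborhood to vary with $(x,y)$.

The literal single-parameter reading gives a false statement. Appendix B shows that consistency can fail if linkage is required only for $y=o$, and that the rate can fail if sparsity is required only for $y=o$.

## 4 Discussion and Future Directions

Independence is used once in the proof, to make a single expectation vanish. Also, (1) is a finite sample bound. The class $\mathcal F$ may therefore vary with $n$ provided $J$ stays bounded. If $C$ and $J$ stay bounded, the right side of (1) tends to zero even for growing neighborhoods with $K=o(\sqrt n)$.

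The theorem shares two limitations with the original. It does not show that a particular plateau-finding algorithm makes the bias in (2) small. In addition, linkage forces the summands to be bounded, so unbounded influence functions need a further argument.

## APPENDIX A. Proof of Theorem 1

We first bound a finite maximum.

**Lemma.** *Let $b,L>0$. Suppose each of $S_1,\dots,S_m$ has the form $\sum_{a\in A}X_a$, where $\mathbb EX_a=0$ and $|X_a|\le b$ almost surely. Suppose also that each $X_a$ is independent of a sum obtained from $\sum_{a'\in A}X_{a'}$ by deleting at most $L$ terms. Then*

$$\mathbb E\max_{j\le m}|S_j|\le2b\sqrt{L|A|\log(2m)}.$$

*Proof.* Let $S=\sum_aX_a$ be one of the $2m$ sums $\pm S_j$. For each $a$, form $W_a$ from $S$ by deleting the terms in the hypothesis and then subtracting the constant $Lb$. Thus $W_a$ is independent of $X_a$, and

$$0\le S-W_a\le2Lb.$$

For $t\ge0$, independence gives $\mathbb E X_ae^{tW_a}=0$, and the inequality $1-e^{-u}\le u$ gives $0\le e^{tS}-e^{tW_a}\le2Lbt\,e^{tS}$. With $v=L|A|b^2$, it follows that

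$$\frac d{dt}\,\mathbb Ee^{tS}=\sum_{a\in A}\mathbb E\big[X_a(e^{tS}-e^{tW_a})\big]\le2vt\,\mathbb Ee^{tS}.$$

Hence $\mathbb Ee^{tS}\le e^{vt^2}$. By Jensen's inequality,

$$\exp\Big(t\,\mathbb E\max_j|S_j|\Big)\le\sum_{j=1}^m\mathbb E(e^{tS_j}+e^{-tS_j})\le2m\,e^{vt^2}.$$

Take logarithms and set $t=\sqrt{\log(2m)/v}$. □

We now prove (1). Letting $p\to\infty$ in the linkage condition gives $|f_a(x)-f_a(y)|\le C\|x-y\|$ almost surely. So $n\{Z_n(x)-Z_n(y)\}$ is a sum of $|A|\le Kn$ centered terms, each bounded by $2C\|x-y\|$. By sparsity, the lemma applies to such sums with $L=K+1$.

Put $\epsilon_k=2^{-k}R$ and $F_0=\{o\}$. For $k\ge1$, let $F_k\subset\mathcal F$ be an $\epsilon_k$-net of size $N(\epsilon_k)$. Write $M_k=\max_{x\in F_k}|Z_n(x)|$, so that $M_0=0$. For each $x\in F_k$ choose $x'\in F_{k-1}$ within distance $\epsilon_{k-1}=2\epsilon_k$. The lemma with $b=4C\epsilon_k$ gives

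$$\begin{aligned}
\mathbb EM_k-\mathbb EM_{k-1}&\le\mathbb E\max_{x\in F_k}|Z_n(x)-Z_n(x')|\\
&\le\frac{8C(K+1)}{\sqrt n}\,\epsilon_k\sqrt{\log\{2N(\epsilon_k)\}}\\
&\le\frac{16C(K+1)}{\sqrt n}\int_{\epsilon_{k+1}}^{\epsilon_k}\sqrt{\log\{2N(\epsilon)\}}\,d\epsilon.
\end{aligned}$$

Summing shows that $\mathbb EM_k\le16C(K+1)J/\sqrt n$ for every $k$. The almost sure bound on increments, applied on the countable set that determines the supremum, gives

$$\sup_{\mathcal F}|Z_n|\le M_k+2CK\epsilon_k\quad\text{almost surely}.$$

Taking expectations and letting $k\to\infty$ proves (1).

Finally, for all $\boldsymbol\tau,\boldsymbol\tau'\in T$, the definitions give

$$\sigma_n^2(\boldsymbol\tau)-\sigma_{0n}^2(\boldsymbol\tau')=d_n[(\boldsymbol\tau,\theta_n),(\boldsymbol\tau',\theta_0)]+Z_n(\boldsymbol\tau,\theta_n).$$

When $\theta_n\in\Theta$, the last term is at most $\sup_{\mathcal F}|Z_n|$ in absolute value. This supremum is $O_P(1/\sqrt n)$ by (1) and Markov's inequality. Taking $(\boldsymbol\tau,\boldsymbol\tau')=(\boldsymbol\tau_n,\boldsymbol\tau_n^0)$ proves (2), because $\sigma_{0n}^2(\boldsymbol\tau_n^0)=\sigma_{0n}^2$ when $\boldsymbol\tau_n^0\in T_0$. Taking $\boldsymbol\tau'=\boldsymbol\tau$ and then the supremum of absolute values proves (3). □

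## APPENDIX B. Why the Conditions Must Concern Increments

Both examples use the following setting. Place unit $i$ at time $i$, and let $T$ contain only the constant threshold $1/2$, so that $\Omega_{i,\boldsymbol\tau}=\{i\}$. Let $\Theta$ consist of $\theta^0=\theta_0=0$ and $\theta^k=k^{-1/4}e_k$ for $k\ge1$, where the $e_k$ are the unit vectors of $\ell^\infty$. With $\|(\boldsymbol\tau,\theta)\|=\max(\|\boldsymbol\tau\|_\infty,\|\theta\|_\infty)$, we have $1/2\le\|x\|\le1$ on $\mathcal F$ and $N(\epsilon)\le1+\epsilon^{-4}$.

Let each of the vectors $U^0,U^1,\dots$ be uniform on $[0,1]^n$, with a joint law specified below. Put $D_i(\theta^k)=\xi_i\sqrt{U_i^k}$, where the $\xi_i$ are independent fair signs, independent of these vectors. Then $f_{(i,i)}(\boldsymbol\tau,\theta^k)=U_i^k$, $\sigma_{0n}^2=1/2$ and $d_n\equiv0$ on $\mathcal F\times\mathcal F$. Sparsity and linkage hold for $y=o$ with $K=2$ and $C=3$.

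We always select $\theta_n=\theta^k$ with $k>n$, so the original assumptions of convergence in norm hold too. The variance estimate is $\bar U^k$, the mean of the coordinates of the selected vector.

**Linkage only for $y=o$.** Take the $U^k$ independent. Sparsity then holds for all increments. Almost surely some $k>n$ has $\bar U^k>3/4$, and we select the first such $k$. The error exceeds $1/4$ for every $n$, so consistency fails.

**Sparsity only for $y=o$.** Let $\rho_i(u)$ be the rank of $u_i$ among the coordinates of $u$, and put

$$G=\Big\{u\in[0,1]^n:\max_i|u_i-\rho_i(u)/n|\le n^{-1/4}\Big\}.$$

The Kolmogorov–Smirnov distance of a uniform sample from its law is $O_P(1/\sqrt n)$, so $P(U^0\in G)\to1$. If $U^0\in G$, draw $U^{n+1},\dots,U^{2n}$ independently and uniformly from the points of $G$ having the same ranks as $U^0$. In all other cases, and for all other $k$, set $U^k=U^0$. Resampling from a conditional law preserves the marginal law, so each $U^k$ is uniform.

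Any two of these vectors differ by at most $2n^{-1/4}$ in each coordinate. They can differ only if their indices are distinct and one lies in $(n,2n]$, in which case their parameters are at least $(2n)^{-1/4}$ apart. Thus linkage holds for all increments with $C=3$.

Both $G$ and the mean are invariant under permutations of coordinates. Conditionally on $U^0\in G$, the means $\bar U^{n+1},\dots,\bar U^{2n}$ are therefore independent, each with the conditional law of $\bar U^0$. For fixed $M$, the central limit theorem shows that the conditional probability of $\sqrt n(\bar U^k-1/2)>M$ has a positive limit. Select the $k\in(n,2n]$ with the largest mean. Then $\sqrt n\{\sigma_n^2(\boldsymbol\tau)-\sigma_{0n}^2\}\to\infty$ in probability, so the rate in (2) fails.
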